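\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem*{theo*}{Theorem}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}
\theoremstyle{remark}
\newtheorem*{ex*}{Example}

\newcommand{\ci}{{\mathcal I}}
\newcommand{\cj}{{\mathbb J}}
\newcommand{\ct}{{\mathcal T}}
\newcommand{\cn}{{\mathcal N}}
\newcommand{\cf}{{\mathcal F}}
\newcommand{\cm}{{\mathcal M}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\ind}{{\bf 1}}
\newcommand{\KL}{{\mathrm{KL}}}
\newcommand{\rk}{{\mathrm{rk}}}
\newcommand{\up}[1]{\lceil #1\rceil_n}

\title[Entropy of totally positive distributions]{Spanning tree bounds for the entropy of totally positive distributions}
\author{Claude}
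\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the differential entropy of multivariate totally positive
(MTP$_2$) densities on $\R^d$ whose one-dimensional marginals have
finite entropy. Up to an error $O(\log\log d)$ per coordinate, it equals
the sum of the marginal entropies minus an explicit functional of the
diagonal sections of the bivariate copulas: the integral, over the
quantile level, of the weight of a maximum spanning tree. The error per
coordinate is bounded by an absolute constant when the density is a
product of univariate factors and of locally bounded, totally positive
bivariate factors. No smoothness is assumed. The main tool is a
sufficient condition for the supermodular order which involves only
pairs of coordinates and loses a polylogarithmic factor in the
dimension. We show that a power of the logarithm is necessary in this
condition.
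\end{abstract}

\maketitle

\section{Introduction}

A non-negative function $f$ on $\R^d$ is multivariate totally positive
of order two (MTP$_2$) if
\[
f(x)f(y)\leq f(x\wedge y)f(x\vee y)\quad\text{for all }x,y\in\R^d,
\]
where the minimum and the maximum are taken coordinatewise. This is the
lattice condition of Fortuin, Kasteleyn and Ginibre \cite{fkg}. We refer
to Karlin and Rinott \cite{kr} and to Fallat et al.\ \cite{fallat} for
its role in statistics. It holds for order statistics of i.i.d.\
samples, for ferromagnetic fields, and for uniform distributions on sets
defined by order or Lipschitz constraints. In these examples the density
has the form
\begin{equation}\label{eq:form}
f(x)=\prod_{i=1}^d p_i(x_i)\prod_{|\alpha|\leq k}\psi_\alpha(x_\alpha),
\end{equation}
typically with $k=2$. Here $\alpha$ runs over subsets of
$\{1,\ldots,d\}$, the $p_i$ are finite non-negative Borel functions, and
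the $\psi_\alpha$ are locally bounded Borel MTP$_2$ functions.

Butucea, Delmas, Dutfoy and Fischer \cite{bddf2} determined the
distribution of maximum entropy among ordered vectors with given
marginal cumulative distribution functions (cdf) $F_1\geq\cdots\geq
F_d$; see also \cite{amz}. Its density is of the form \eqref{eq:form}
with $k=2$, and its entropy, when finite, is
\begin{equation}\label{eq:bddf}
d-1+\sum_{i=1}^d H(F_i)-\sum_{i=2}^d\int_\R
\left|\log(F_{i-1}-F_i)\right|\,dF_i .
\end{equation}
The dependence enters only through the probability
$F_{i-1}(t)-F_i(t)$ that a level $t$ separates two neighbours. The same
authors proved in \cite{bddf1} that there is a copula with diagonal
section $\delta$ and finite entropy if and only if $\int_0^1
|\log(t-\delta(t))|\,dt$ is finite. Both results concern one special
distribution, which is computed explicitly.

For a general distribution, bivariate marginals only give upper bounds
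on the entropy, such as the tree bound of Chow and Liu \cite{cl}. Lower
bounds require some structure. The entropy of a log-concave density is
within $O(d)$ of that of the Gaussian density with the same covariance;
by Bobkov and Madiman \cite{bm} this is a form of the slicing theorem,
which was proved by Klartag and Lehec \cite{kl}. Anari, Oveis Gharan and
Vinzant \cite{aov} bound from below, in terms of the marginals, the
entropy of discrete distributions with a log-concave generating
polynomial. For Gaussian MTP$_2$ models, maximum spanning trees and
single linkage clustering appear in the study of the maximum likelihood
estimator by Lauritzen, Uhler and Zwiernik \cite{luz}.

The purpose of this paper is to show that a formula of the type
\eqref{eq:bddf} holds approximately for every totally positive density.
Let $X$ have a cdf $F$ with continuous marginals $F_i$, and set
$U_i=F_i(X_i)$. We define the \emph{gap} of a pair $i\neq j$ at the
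level $u\in[0,1]$ by
\[
g_{ij}(u)=\P(U_i\leq u<U_j)=u-\delta_{ij}(u),
\]
where $\delta_{ij}$ is the diagonal section of the copula of
$(X_i,X_j)$. We set
\[
\cj(F)=\int_0^1\max_T\sum_{ij\in T}\left|\log g_{ij}(u)\right|\,du,
\]
the maximum being over all trees $T$ with vertex set $\{1,\ldots,d\}$.
Our main result is Theorem \ref{theo:main}, which has the following form
for densities.

\begin{theo*}
Let $F$ be a cdf on $\R^d$, $d\geq 2$, whose one-dimensional marginals
have finite entropy. Assume that $F$ has a density of the form
\eqref{eq:form} for some $2\leq k\leq d$, or that it has an arbitrary
MTP$_2$ density, in which case set $k=d$.
\begin{itemize}
\item The entropy $H(F)$ is finite if and only if
$\int_0^1|\log g_{ij}(u)|\,du<+\infty$ for all $i\neq j$.
\item In this case:
\[
-\bigl(14+3\log\lceil\log_2 k\rceil\bigr)\,d\;\leq\;
H(F)-\sum_{i=1}^d H(F_i)+\cj(F)\;\leq\;6d .
\]
\end{itemize}
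\end{theo*}

The ratio $\cj(F)/d$ can be arbitrarily large, whereas the error does
not depend on the marginals, on the strength of the interactions, or on
how many of them involve a given coordinate. The upper bound holds
without total positivity. Thus a totally positive distribution nearly
maximizes the entropy among all distributions with the same bivariate
marginals, see Corollary \ref{cor:max}. We also obtain a two-sided
estimate for the maximum entropy problem with given marginals under
lower semicontinuous submodular costs or constraints, see Corollary
\ref{cor:cost}.

\begin{ex*}
Let $X$ be Gaussian with a correlation matrix $R$ whose inverse has
non-positive off-diagonal entries. Then \eqref{eq:form} holds with
$k=2$. By Slepian's inequality $g_{ij}(u)$ is a decreasing function of
$R_{ij}$. Hence a maximum spanning tree $T$ for the weights $R_{ij}$ is
optimal at all levels. The Theorem, applied to $X$ and to the pairs in
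$T$, reverses the Chow--Liu bound:
\[
\mathrm{e}^{-52d}\prod_{ij\in T}(1-R_{ij}^2)\leq\det R\leq
\prod_{ij\in T}(1-R_{ij}^2).
\]

In general the tree has to depend on the level. Cut $[0,1]$ into three
equal intervals $A_1,A_2,A_3$, and each of them into $N$ equal cells.
Let $X$ be uniform on the set of $x\in[0,1]^3$ such that, for some $l$,
all coordinates lie in $A_l$ and the two coordinates other than $x_l$
lie in the same cell. Again \eqref{eq:form} holds with $k=2$, and
$H(X)=-\log (9N)$. Each pair has mutual information
$\log 3+\frac13\log N$, so every fixed tree misses $\frac13\log N$.

Total positivity cannot be dropped. If $U_1,U_2$ are independent and
uniform and $U_3=U_1+U_2$ modulo $1$, then $\cj=4$ and the entropy is
$-\infty$.
\end{ex*}

To prove the lower bound on $H(F)$, we build from the gaps a random
vector $Y$ with uniform marginals and entropy close to $-\cj(F)$. Its
coordinates share their binary digits until the scale falls below their
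gap by a factor $\Lambda$. The key step is Theorem \ref{theo:comp}: if
$\Lambda$ is of order $(\log k)^3$, then $\E V(Y)\leq\E V(U)$ for every
continuous submodular function $V$ of $k$ coordinates, whatever the
copula of $U$. Applying this, after an approximation, to the functions
$-\log\psi_\alpha$ shows that $U$ has at least the entropy of $Y$.

For two variables, such comparisons reduce to the pointwise order of
copulas (Tchen \cite{tchen}). In higher dimension even the comparison of
all orthant probabilities is not enough (M\"uller and Scarsini
\cite{ms}). Our proof at a single scale is inspired by Razborov's linear
bound on submodular complexity measures \cite{raz}. His argument needs
both a set and its complement to have a small cost. Complements are not
available here, and we use the equality of the marginals instead. A
second argument, based on sorting an i.i.d.\ sample, shares the cost
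among an unbounded number of scales. Proposition \ref{prop:sharp} shows
that $\Lambda$ must be at least of order $\sqrt{\log k}$ in Theorem
\ref{theo:comp}. We do not know whether the iterated logarithm is
necessary in the entropy bound itself.

The paper is organized as follows. Section \ref{sec:not} gives the
definitions. Section \ref{sec:gaps} contains the bound valid for all
copulas and the construction of $Y$. The comparison theorem is stated in
Section \ref{sec:comp} and applied to the entropy in Section
\ref{sec:main}. Section \ref{sec:proofs} proves the results of Section
\ref{sec:comp}, and Section \ref{sec:over} lists the notations.

\section{Notations and definitions}\label{sec:not}

\subsection{Submodular functions and dyadic intervals}
A function $V$ from a product of chains to $(-\infty,+\infty]$ is
submodular if $V(x\wedge y)+V(x\vee y)\leq V(x)+V(y)$ for all $x,y$. So
$\psi$ is MTP$_2$ if and only if $-\log\psi$ is submodular. For a random
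vector $Z$, we denote by $Z^*$ the comonotone vector with the same
one-dimensional marginals. Its support is a chain. We use four classical
facts.
\begin{itemize}
\item[(F1)] If $V$ is real and submodular on a finite product of finite
chains and $\Gamma$ is a chain in this product, there is a function
$\varphi(x)=\sum_i\varphi_i(x_i)$ with $\varphi\leq V$ everywhere and
$\varphi=V$ on $\Gamma$. It is given by the greedy algorithm along a
maximal chain containing $\Gamma$, see \cite{edmonds,bach}.
\item[(F2)] For such a function, $\E V(Z^*)\leq \E V(Z)$, see
\cite{tchen}.
\item[(F3)] If $\psi$ is integrable and MTP$_2$ and each axis is cut
into finitely many intervals, the integrals of $\psi$ over the resulting
boxes form an MTP$_2$ array, see \cite{kr}.
\item[(F4)] Let $V\not\equiv+\infty$ be lower semicontinuous and
submodular on a product of compact subsets of $\R$. The functions
$x\mapsto\min_y\,(V(y)+\lambda\sum_i|x_i-y_i|)$ are Lipschitz and
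submodular, and they increase to $V$ as $\lambda\to+\infty$.
Submodularity holds because it is preserved by partial minimization, see
\cite{bach}.
\end{itemize}

A dyadic interval of generation $n\geq0$ is an interval
$Q=(j2^{-n},(j+1)2^{-n}]\subset(0,1]$. We write $|Q|$ for its length and
$m_Q$ for its midpoint. We set $G_n=[0,1]\cap2^{-n}\Z$, and we denote by
$\up{x}$ the vector obtained by rounding each coordinate of $x$ up to
$G_n$.

\subsection{Copulas and entropy}
Let $U$ be a random vector whose cdf is a copula $C$ on $[0,1]^d$. We
denote by $\KL$ the relative entropy and by $\ci(C)=\ci(U)\in[0,+\infty]$
the relative entropy of the law of $U$ with respect to the Lebesgue
measure. If $F$ has continuous marginals and copula $C$, then $\ci(C)$
is also the relative entropy of $F$ with respect to the product of its
marginals. When the $H(F_i)$ are finite, we have
\begin{equation}\label{eq:dec}
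H(F)=\sum_{i=1}^dH(F_i)-\ci(C).
\end{equation}
We set $\ci_n(C)=dn\log2-H(\up{U})$, where $H$ stands here for the
discrete Shannon entropy. The sequence $\ci_n(C)$ increases to $\ci(C)$.

\subsection{Gaps and spanning trees}
A \emph{family of gaps} is a family $g=(g_{ij})_{i\neq j}$ of
$1$-Lipschitz functions from $[0,1]$ to $[0,1/2]$ with $g_{ij}=g_{ji}$.
The functions $g_{ij}(u)=\P(U_i\leq u<U_j)$ form such a family, called
the gaps of $U$ or of $C$. We say that $u$ \emph{separates} two numbers
if exactly one of them is larger than $u$. Thus $u$ separates $U_i$ and
$U_j$ with probability $2g_{ij}(u)$.

Let $T_u$ be a minimum spanning tree for the weights $g_{ij}(u)$,
obtained by Kruskal's algorithm with a fixed rule for ties. It maximizes
$\sum_{e\in T}\phi(g_e(u))$ for every non-increasing $\phi$. For $s>0$,
\begin{equation}\label{eq:kruskal}
\#\{e\in T_u;\ g_e(u)<s\}=d-c(u,s),
\end{equation}
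where $c(u,s)$ is the number of components of the graph with edges
$\{ij;\ g_{ij}(u)<s\}$. We set
\[
\cj(g)=\int_0^1\sum_{e\in T_u}|\log g_e(u)|\,du,\qquad
\cj_n(g)=\int_0^1\sum_{e\in T_u}\left|\log (g_e(u)\vee2^{-n})\right|\,du .
\]
Then $\cj_n(g)$ increases to $\cj(g)$. For the gaps of $C$ we write
$\cj(C)$ and $\cj_n(C)$. Since every pair belongs to some tree,
\begin{equation}\label{eq:pairs}
\max_{i<j}\int_0^1|\log g_{ij}|\leq\cj(g)\leq\sum_{i<j}\int_0^1|\log g_{ij}|.
\end{equation}

\subsection{Totally positive copulas}
\begin{defi}\label{defi:T}
Let $2\leq k\leq d$. We denote by $\ct_k^0$ the set of copulas of the
probability measures on $\R^d$ which have continuous marginals and can
be written as
\begin{equation}\label{eq:gibbs}
P(dx)=\prod_{|\alpha|\leq k}\psi_\alpha(x_\alpha)\,\rho(dx),
\end{equation}
where $\rho=\rho_1\otimes\cdots\otimes\rho_d$ is a product probability
measure and the $\psi_\alpha$ are bounded Borel MTP$_2$ functions. We
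denote by $\ct_k$ the closure of $\ct_k^0$ for pointwise convergence.
\end{defi}

\begin{lem}\label{lem:T}
The copula of a density of the form \eqref{eq:form} belongs to $\ct_k$.
The copula of any MTP$_2$ density belongs to $\ct_d$.
\end{lem}

\begin{proof}
In the first case, condition on the product set $\{x;\ |x_i|\leq m,\
p_i(x_i)\leq m\text{ for all }i\}$. The conditional law has the form
\eqref{eq:gibbs}. It converges in total variation as $m\to\infty$, and
so its copula converges pointwise. In the second case, the law of
$\up{U}$ is MTP$_2$ by (F3). Spreading the mass of each dyadic cube of
generation $n$ uniformly over that cube gives copulas in $\ct_d^0$ which
converge to the copula of $U$.
\end{proof}

\section{Entropy of copulas with given gaps}\label{sec:gaps}

\subsection{A bound for all copulas}

\begin{prop}\label{prop:low}
For every copula $C$ on $[0,1]^d$ and every $n\geq0$, we have:
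\[
\ci_n(C)\geq\cj_n(C)-6d\quad\text{and}\quad
\ci(C)-\ci_n(C)\geq\cj(C)-\cj_n(C)-6d .
\]
In particular $\ci(C)\geq\cj(C)-6d$.
\end{prop}

\begin{proof}
For $\theta\in[0,1)$ and $m\geq0$, cut the circle $\R/\Z$ at the points
of $\theta+2^{-m}\Z$ into arcs of generation $m$. Define $\ci_m^\theta$
like $\ci_m(C)$, with these arcs in place of the dyadic intervals. An
arc meets at most two dyadic intervals of the same generation, and
conversely. Hence
\begin{equation}\label{eq:shift}
|\ci_m^\theta-\ci_m(C)|\leq d\log2,\qquad \ci_0^\theta=0,\qquad
\ci_m^\theta\leq\ci(C).
\end{equation}

Fix $\theta$ and $m$. Let $A$ be an arc of generation $m$ which does not
contain $0$, and let $u$ be its midpoint. Root $T_u$ at the vertex $1$
and let $\pi(i)$ be the parent of $i\neq1$. Set
$\beta_{A,1}=\ind_{\{U_1\in A,\,U_1>u\}}$ and, for $i\neq1$,
\[
\beta_{A,i}=\ind_{\{U_i\in A,\ u\text{ separates }U_i\text{ and }U_{\pi(i)}\}}.
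\]
For the arc $A$ containing $0$, let $\beta_{A,i}$ indicate that $U_i$
lies in its second half. The arcs of generation $m$ containing the
$U_i$, together with all the $\beta_{A,i}$, determine the arcs of
generation $m+1$. Indeed, the side of $u$ is already known for the
coordinates outside $A$, and it is found for the others by going down
the tree.

The variable $\beta_{A,i}$ vanishes outside the event $\{U_i\in A\}$,
which has probability $2^{-m}$. Its entropy given the arcs of generation
$m$ is therefore at most $2^{-m}\log2$. If $0\notin A$ and $i\neq1$, it
is at most $2^{-m}h(\min(2^{m+1}g_{i\pi(i)}(u),1/2))$, where $h$ is the
binary entropy function. Set
$\chi(s)=\log2-h(\min(2s,1/2))\in[0,\log2]$. We sum these bounds and
average over a uniform $\theta$ to get
\begin{equation}\label{eq:step}
\int_0^1(\ci_{m+1}^\theta-\ci_m^\theta)\,d\theta\geq
\int_0^1\sum_{e\in T_u}\chi(2^mg_e(u))\,du-2^{-m}d\log2,
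\end{equation}
where the last term accounts for the arc containing $0$.

Let $s=2^{-L}$ with $L\in[1,+\infty]$, and let $n<n'$. There are at
least $L\wedge n'-L\wedge n-2$ integers $m\in[n,n')$ with
$2^{m+1}s<1/2$. The sum of $h(2^{m+1}s)$ over these integers is at most
$\sum_{j\geq1}h(2^{-j})\leq1+2\log2$, because $h(p)\leq p(1-\log p)$.
Thus
\[
\sum_{m=n}^{n'-1}\chi(2^ms)\geq(L\wedge n'-L\wedge n)\log2-1-4\log2 .
\]
Summing \eqref{eq:step} over $m$, we obtain
\[
\int_0^1(\ci_{n'}^\theta-\ci_n^\theta)\,d\theta\geq
\cj_{n'}(C)-\cj_n(C)-(1+6\log2)\,d .
\]
Take $n=0$ for the first claim and let $n'\to\infty$ for the second.
Both follow from \eqref{eq:shift} and $1+7\log2<6$.
\end{proof}

\subsection{Fragmentation copulas}

\begin{defi}\label{defi:follow}
Let $g$ be a family of gaps and $\Lambda\geq1$. A pair $ij$ is
\emph{tight} at a dyadic interval $Q$ if $\inf_Qg_{ij}<\Lambda|Q|$. A
random vector $Y$ with uniform marginals \emph{follows $g$ at rate
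$\Lambda$} if, whenever $ij$ is tight at $Q$, almost surely $m_Q$ does
not separate $Y_i$ and $Y_j$.
\end{defi}

In other words, the gap of $(Y_i,Y_j)$ vanishes at these midpoints. The
property is preserved if we pass to a sub-vector, decrease $\Lambda$ or
increase $g$. We denote by $\Pi_Q$ the partition of the indices into the
components of the graph of the pairs which are tight at $Q$. A pair
which is tight at $Q$ is tight at every dyadic $Q^+\supset Q$, so that
$\Pi_Q$ refines $\Pi_{Q^+}$.

We construct the \emph{fragmentation vector} $Y$ digit by digit. At
first all coordinates are placed in $(0,1]$. The set of coordinates
placed in an interval $Q$ is a union of blocks of $\Pi_Q$. Each of these
blocks tosses its own fair coin and is placed, as a whole, in the left
or the right half of $Q$. We let $Y_i$ be the limit point of the
intervals visited by $i$. This is a level-dependent analogue of the
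single linkage construction of \cite{luz}.

\begin{prop}\label{prop:frag}
The fragmentation vector has uniform marginals, follows $g$ at rate
$\Lambda$, and satisfies $\ci(Y)\leq\cj(g)+(d-1)\log(2\Lambda+2)$.
\end{prop}

\begin{proof}
The digits of each $Y_i$ are independent and fair, so $Y_i$ is uniform.
If $ij$ is tight at $Q$, then $i$ and $j$ use the same coin in every
dyadic interval containing $Q$. Hence $m_Q$ does not separate $Y_i$ and
$Y_j$.

A block of $\Pi_Q$ visits $Q$ with probability $|Q|$, and each visit
contributes $\log2$ to the entropy of the digits. Therefore
\[
\ci(Y)=\log2\,\sum_Q|Q|\,(d-\#\Pi_Q).
\]
If $ij$ is tight at $Q$, then $g_{ij}<(\Lambda+1)|Q|$ on $Q$. So
$\#\Pi_Q\geq c(u,(\Lambda+1)|Q|)$ for all $u\in Q$, and
\eqref{eq:kruskal} gives
\[
\ci(Y)\leq\log2\int_0^1\sum_{e\in T_u}
\#\{m\geq0;\ g_e(u)<(\Lambda+1)2^{-m}\}\,du .
\]
Each cardinality is at most $1+\log_2((\Lambda+1)/g_e(u))$, which gives
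the result.
\end{proof}

\section{Comparison of copulas in the supermodular order}\label{sec:comp}

For $k\geq2$ we set
\[
K=\lceil\log_2k\rceil\quad\text{and}\quad\Lambda_k=2^{10}K^3-1 .
\]
We have not tried to optimize the constants. In the next Theorem, no
positive dependence is assumed, and the hypothesis involves only the
bivariate diagonal sections of the two vectors.

\begin{theo}\label{theo:comp}
Let $U$ and $Y$ be random vectors in $[0,1]^k$ with uniform marginals.
Assume that $Y$ follows the gaps of $U$ at rate $\Lambda_k$.
\begin{itemize}
\item[(a)] For all $n\geq1$ and all submodular
$V:G_n^k\to(-\infty,+\infty]$, we have $\E V(\up{Y})\leq\E V(\up{U})$.
\item[(b)] For all lower semicontinuous submodular
$V:[0,1]^k\to(-\infty,+\infty]$, we have $\E V(Y)\leq\E V(U)$.
\end{itemize}
\end{theo}

The rate is optimal up to the power of the logarithm.

\begin{prop}\label{prop:sharp}
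Let $k=2^{2m+1}$ with $m\geq1$. If Theorem \ref{theo:comp}~(b) holds in
dimension $k$ with some $\Lambda\geq1$ in place of $\Lambda_k$, then
$\Lambda\geq\sqrt m/96$.
\end{prop}

Theorem \ref{theo:comp} is proved in Sections \ref{sec:box} to
\ref{sec:scales}, and Proposition \ref{prop:sharp} in Section
\ref{sec:sharp}.

\section{Entropy of totally positive distributions}\label{sec:main}

The Theorem of the Introduction follows from the next statement, Lemma
\ref{lem:T} and \eqref{eq:dec}.

\begin{theo}\label{theo:main}
Let $2\leq k\leq d$ and $C\in\ct_k$. Then we have:
\[
\cj(C)-6d\leq\ci(C)\leq\cj(C)+(14+3\log K)\,d .
\]
The same inequalities hold for $\ci_n(C)$ and $\cj_n(C)$, for all $n$.
Moreover, $\ci(C)$ is finite if and only if $\int_0^1|\log g_{ij}|$ is
finite for all $i\neq j$.
\end{theo}

\begin{proof}
The lower bounds are given by Proposition \ref{prop:low}, and the last
claim will follow from \eqref{eq:pairs}.

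Assume first that $C\in\ct_k^0$ is the copula of a measure $P$ as in
\eqref{eq:gibbs}, with marginals $F_i$. Let $U$ have cdf $C$, and let
$Y$ be the fragmentation vector of its gaps at rate $\Lambda_k$. The
vector $X=(F_i^{-1}(U_i))_i$ has law $P$. Let $P'$ be the law of
$X'=(F_i^{-1}(Y_i))_i$. As $P$ and $P'$ have the same marginals,
\begin{equation}\label{eq:KL}
\KL(P|\rho)=\ci(C)+\sum_i\KL(F_i|\rho_i),\qquad
\KL(P'|\rho)=\ci(Y)+\sum_i\KL(F_i|\rho_i).
\end{equation}
The first quantity is finite since $dP/d\rho$ is bounded. By
Propositions \ref{prop:low} and \ref{prop:frag}, $\cj(C)$ and $\ci(Y)$
are finite as well. So $U$ and $Y$ have densities. Each
$\E\log\psi_\alpha(X_\alpha)$ is finite, because these terms are bounded
above and their sum is $\KL(P|\rho)$. We claim that
\begin{equation}\label{eq:claim}
\E\log\psi_\alpha(X'_\alpha)\geq\E\log\psi_\alpha(X_\alpha).
\end{equation}

This is clear if $|\alpha|\leq1$. Otherwise, let $\phi$ be the bounded
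MTP$_2$ function on $(0,1)^\alpha$ obtained by composing $\psi_\alpha$
with the $F_i^{-1}$, and let $c$ be the density of $U_\alpha$. Let
$\phi_n$ and $c_n$ be their averages over the dyadic cubes of generation
$n$. By (F3), $-\log\phi_n$ defines a submodular function on
$(G_n\setminus\{0\})^\alpha$, which we extend to $G_n^\alpha$ by
composing with $x\mapsto x\vee2^{-n}$. We get
\[
\E\log\phi_n(Y_\alpha)\geq\int c_n\log\phi_n\geq
\int c\log\phi+\int c_n\log c_n-\int c\log c,
\]
where we used Theorem \ref{theo:comp}~(a) in dimension $|\alpha|$ for
the first inequality and the log-sum inequality for the second. The
right-hand side tends to $\int c\log\phi$. The $\phi_n$ are uniformly
bounded and converge to $\phi$ a.e., so Fatou's lemma gives
\eqref{eq:claim}.

Summing \eqref{eq:claim} over $\alpha$ and using $\KL(P'|P)\geq0$, we
obtain
\[
\KL(P|\rho)\leq\E\log\frac{dP}{d\rho}(X')\leq\KL(P'|\rho).
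\]
By \eqref{eq:KL} and Proposition \ref{prop:frag}, this gives
\[
\ci(C)\leq\ci(Y)\leq\cj(C)+d\log(2^{11}K^3)\leq\cj(C)+(8+3\log K)\,d .
\]
The second inequality of Proposition \ref{prop:low} then yields, for all
$n$,
\[
\ci_n(C)\leq\cj_n(C)+(14+3\log K)\,d .
\]
Both sides are continuous for the pointwise convergence of copulas, so
this holds for all $C\in\ct_k$. Finally, let $n\to\infty$.
\end{proof}

The first consequence bounds the information which is not contained in
the pairs.

\begin{cor}\label{cor:max}
Let $C\in\ct_k$ with $\ci(C)<+\infty$. Every copula $C'$ with the same
bivariate diagonal sections as $C$ satisfies
\[
\ci(C')\geq\ci(C)-(20+3\log K)\,d .
\]
If $C^{(2)}$ is the maximum entropy copula with the same bivariate
marginals as $C$, then $\KL(C|C^{(2)})\leq(20+3\log K)\,d$.
\end{cor}

\begin{proof}
We have $\cj(C')=\cj(C)$, so the first claim follows from Proposition
\ref{prop:low} and Theorem \ref{theo:main}. The copulas with given
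bivariate marginals form a convex set which is closed in total
variation. By Theorems 2.1 and 2.2 of \cite{csiszar}, $C^{(2)}$ exists
and $\KL(C|C^{(2)})\leq\ci(C)-\ci(C^{(2)})$.
\end{proof}

We now return to the maximization of the entropy with given continuous
marginals, written in quantile coordinates. Let $\mathcal A$ be a family
of subsets of $\{1,\ldots,d\}$ with at most $k$ elements. For
$\alpha\in\mathcal A$, let $V_\alpha:[0,1]^\alpha\to[0,+\infty]$ be
lower semicontinuous and submodular. Set
\[
S=\inf_C\Bigl(\sum_{\alpha\in\mathcal A}\int V_\alpha\,dC+\ci(C)\Bigr),
\]
the infimum being over all copulas on $[0,1]^d$. Infinite values encode
constraints, such as order constraints. This is an entropic
multi-marginal transport problem; see \cite{np} for the small noise
asymptotics of such problems with regular costs.

Consider also families $(C_\alpha)_{\alpha\in\mathcal A}$ of copulas on
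the cubes $[0,1]^\alpha$, with no compatibility required between them.
For such a family, let $g_{ij}$ be the minimum of the gaps of the pair
$ij$ in those $C_\alpha$ for which $i,j\in\alpha$, with $g_{ij}=1/2$ if
there is none. Set
\[
S'=\inf_{(C_\alpha)}\Bigl(\sum_{\alpha\in\mathcal A}
\int V_\alpha\,dC_\alpha+\cj(g)\Bigr).
\]
This is a convex problem whose unknowns have at most $k$ variables.

\begin{cor}\label{cor:cost}
We have $S'-6d\leq S\leq S'+(8+3\log K)\,d$. In particular $S$ is finite
if and only if $S'$ is finite.
\end{cor}

\begin{proof}
The marginals of a copula $C$ form a family with $\cj(g)\leq\cj(C)$, so
Proposition \ref{prop:low} gives the first inequality. Given any family,
let $Y$ be the fragmentation vector of $g$ at rate $\Lambda_k$. Each
$Y_\alpha$ follows the gaps of $C_\alpha$, so $\E V_\alpha(Y_\alpha)\leq
\int V_\alpha\,dC_\alpha$ by Theorem \ref{theo:comp}~(b). Proposition
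\ref{prop:frag} gives the second inequality.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{An inequality on one box}\label{sec:box}
Let $G$ be a finite chain with smallest element $a$ and largest element
$b>a$. Let $B$ be a set of at most $k$ indices, divided into two
non-empty parts $B'$ and $B''$. We write $x=(x',x'')$ for $x\in G^B$.
For $s,t\in G$, we write $(s,t)$ for the vector equal to $s$ on $B'$ and
to $t$ on $B''$. The \emph{width} of a real submodular function $W$ on
$G^B$ is
\[
w=W(a,b)+W(b,a)-W(a,a)-W(b,b)\geq0 .
\]
For all $x'\leq y'$ and $x''\leq y''$, we have
\begin{equation}\label{eq:rect}
W(x',y'')+W(y',x'')-W(x',x'')-W(y',y'')\leq w .
\end{equation}
Indeed, by submodularity the left-hand side is non-increasing in $x'$
and $x''$, and non-decreasing in $y'$ and $y''$.

\begin{lem}\label{lem:box}
Let $Z$ be a random element of $G^B$ and $\gamma,\varepsilon>0$. Assume
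that
\[
\P(Z_i=b,\ Z_j=a)\geq\gamma\quad\text{for all }i\in B',\ j\in B'',
\]
and that $\P(Z^*\notin\{(a,a),(b,b)\})\leq\varepsilon$. Let $M$ be an
integer with $M\gamma\geq2\log k$ and $M\varepsilon\leq1/8$. Then we
have:
\[
w\leq5M\eta,\qquad\text{where }\eta=\E W(Z)-\E W(Z^*).
\]
\end{lem}

\begin{proof}
Let $Z^1,\ldots,Z^M$ be independent copies of $Z$. Set $W_0=W$ and
\[
W_{l}(x)=W_{l-1}(x\wedge Z^l)+W_{l-1}(x\vee Z^l)-W_{l-1}(Z^l).
\]
The maps $x\mapsto x\wedge z$ and $x\mapsto x\vee z$ commute with
$\wedge$ and $\vee$, so each $W_l$ is submodular. Moreover $W_l\leq
W_{l-1}$, with equality at $(a,a)$ and $(b,b)$. Set $\bar W_l=\E W_l$
and $R_l=W-\bar W_l\geq0$.

We first bound $R_M$ from below. With probability at least
$1-(k^2/4)\mathrm{e}^{-M\gamma}\geq3/4$, for every $i\in B'$ and $j\in
B''$ there is an $l$ with $Z_i^l=b$ and $Z_j^l=a$. Up to a constant,
$W_M(x)$ is a sum of $2^M$ terms. In each term, $W$ is evaluated at the
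vector obtained from $x$ by applying either $\wedge Z^l$ or $\vee Z^l$,
for $l=M,\ldots,1$. If $Z_i^l=b$ and $Z_j^l=a$, the first operation
erases $x_j$ and the second erases $x_i$. On the above event, each term
thus depends only on $x'$ or only on $x''$, and $W_M$ has width zero.
This means that $(W-W_M)(a,b)+(W-W_M)(b,a)=w$. Since $W_M\leq W$ always
holds, we get
\begin{equation}\label{eq:Rlow}
R_M(a,b)+R_M(b,a)\geq3w/4 .
\end{equation}

We now bound $R_M$ from above. Let $\Gamma$ be the chain formed by
$(a,a)$, $(b,b)$ and the support of $Z^*$. Let $\cm=\{(x',y'');\
x,y\in\Gamma\}$. This sublattice is a product of two chains, and it
contains $\Gamma$, $(a,b)$ and $(b,a)$. Set $\mu_l=\max_\cm R_l$. For
fixed $x$, the function $z\mapsto\bar W_l(x\wedge z)+\bar W_l(x\vee z)$
is submodular. By independence, (F2) and $\bar W_l\leq W$, we have
\[
\bar W_{l+1}(x)\geq\E\bigl[\bar W_l(x\wedge Z^*)+\bar W_l(x\vee Z^*)\bigr]-\E W(Z).
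\]
Equivalently,
\begin{multline*}
R_{l+1}(x)\leq\E\bigl[R_l(x\wedge Z^*)+R_l(x\vee Z^*)\bigr]\\
+\E\bigl[W(x)+W(Z^*)-W(x\wedge Z^*)-W(x\vee Z^*)\bigr]+\eta .
\end{multline*}
Let $x\in\cm$. If $Z^*$ is $(a,a)$ or $(b,b)$, the first bracket equals
$R_l(x)$ and the second vanishes. Otherwise they are at most $2\mu_l$
and, by \eqref{eq:rect}, $w$. Hence
$\mu_{l+1}\leq(1+\varepsilon)\mu_l+\varepsilon w+\eta$. As $\mu_0=0$ and
$(1+\varepsilon)^M\leq\mathrm{e}^{1/8}\leq8/7$, we obtain
\[
\mu_M\leq\frac87M(\varepsilon w+\eta)\leq\frac w7+\frac87M\eta .
\]
With \eqref{eq:Rlow} this gives $3w/4\leq2w/7+16M\eta/7$, that is
$w\leq(64/13)M\eta$.
\end{proof}

\subsection{Decomposition of a submodular function}\label{sec:tree}
Part (b) of Theorem \ref{theo:comp} follows from (a): let $n\to\infty$
when $V$ is continuous, and then use (F4). By (F4) again, it is enough
to prove (a) for a real-valued $V$. We fix such a $V$ and $n\geq1$. We
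write $\Lambda=\Lambda_k$, and we use the partitions $\Pi_Q$ of
$\{1,\ldots,k\}$ associated with the gaps of $U$.

We build a finite binary tree. A node $v$ carries a dyadic interval
$Q_v=(a,b]$, a set of indices $B_v$, and a box $[p_v,q_v]\subset G_n^k$.
The vectors $p_v$ and $q_v$ are equal to $a$ and $b$ respectively on
$B_v$, and they coincide outside $B_v$. The root has $Q_v=(0,1]$ and
$B_v=\{1,\ldots,k\}$. The set $B_v$ is always a union of blocks of
$\Pi_{Q_v}$. A node with $|Q_v|=2^{-n}$ is a leaf. Any other node has a
pivot $z_v\in[p_v,q_v]$ and two children, with boxes $[p_v,z_v]$ and
$[z_v,q_v]$, defined as follows.
\begin{itemize}
\item If $B_v$ is a single block of $\Pi_{Q_v}$, then $v$ is a
\emph{halving node}. The pivot equals $m_{Q_v}$ on $B_v$. The children
carry $B_v$ and the two halves of $Q_v$.
\item Otherwise $v$ is a \emph{splitting node}. We divide the blocks in
$B_v$ into two groups whose numbers of blocks differ by at most one, and
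we call their unions $B'$ and $B''$. The pivot equals $b$ on $B'$ and
$a$ on $B''$. The children carry $Q_v$ and the sets $B'$ and $B''$.
\end{itemize}
A path from the root contains at most $k-1$ splitting nodes, and at most
$K$ of them carry the same interval. If $Q_v\neq(0,1]$, then $B_v$ is
contained in one block of $\Pi_{Q^+}$, where $Q^+$ is the dyadic parent
of $Q_v$.

The points $p_v,q_v$ form a chain. We subtract from $V$ the function
$\varphi$ given by (F1) for this chain, and we obtain a submodular
function $W\geq0$ which vanishes at all the $p_v$ and $q_v$. Since $U$
and $Y$ have the same marginals, it suffices to prove
\begin{equation}\label{eq:goal}
\E W(\up{Y})\leq\E W(\up{U}).
\end{equation}

For $x\in[0,1]^k$, set $x^v=(\up{x}\vee p_v)\wedge q_v$. Define
$D_v(x)=W(x^v)$ if $v$ is a leaf. If $v$ has children $v'$ and $v''$,
define
\begin{align*}
D_v(x)&=W(x^v)-W(x^{v'})-W(x^{v''})\\
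&=W(x^v)+W(z_v)-W(x^v\wedge z_v)-W(x^v\vee z_v).
\end{align*}
Then $D_v\geq0$. Writing $\tau\succeq v$ if $\tau$ is $v$ or one of its
descendants, we have
\begin{equation}\label{eq:sum}
W(x^v)=\sum_{\tau\succeq v}D_\tau(x).
\end{equation}
For a splitting node $v$, let $w_v$ be the width of $W$ on the box
$[p_v,q_v]$ with respect to $(B',B'')$.

\begin{lem}\label{lem:Y}
We have $\E W(\up{Y})\leq\sum_v|Q_v|\,w_v$, the sum being over the
splitting nodes.
\end{lem}

\begin{proof}
We bound each $\E D_v(Y)$ and use \eqref{eq:sum} at the root. Let
$Q_v=(a,b]$. Each of $a$ and $b$ is $0$, $1$, or the midpoint of a
dyadic interval strictly containing $Q_v$. So almost surely neither of
them separates two coordinates of $Y$ with indices in $B_v$.

If $v$ is a leaf, this gives $Y^v\in\{p_v,q_v\}$ and $D_v(Y)=0$. If $v$
is a halving node, $m_{Q_v}$ does not separate these coordinates either.
Then $Y^v$ is comparable to $z_v$ and $D_v(Y)=0$. If $v$ is a splitting
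node, then $Y^v\in\{p_v,q_v\}$ unless all these coordinates lie in
$Q_v$, which has probability $|Q_v|$. Moreover $D_v\leq w_v$ by
\eqref{eq:rect}.
\end{proof}

Let $\Omega_v$ be the complement of the event that the $U_i$, $i\in
B_v$, are all at most $a$ or all larger than $b$. Outside $\Omega_v$ we
have $U^v\in\{p_v,q_v\}$.

\begin{lem}\label{lem:Omega}
For every node $v$, we have $\P(\Omega_v)\leq\kappa|Q_v|$, with
$\kappa=8k(\Lambda+1)$.
\end{lem}

\begin{proof}
Let $r=|Q_v|$. We can assume $r<1$. The block of $\Pi_{Q^+}$ containing
$B_v$ is connected by at most $k-1$ pairs which are tight at $Q^+$.
Their gaps at $a$ and at $b$ are at most $2(\Lambda+1)r$. Fix $i\in
B_v$. On $\Omega_v$, either $U_i\in Q_v$, or one of these pairs is
separated by $a$ or by $b$. Thus
$\P(\Omega_v)\leq r+8(k-1)(\Lambda+1)r\leq\kappa r$.
\end{proof}

\subsection{Proof of Theorem \ref{theo:comp}}\label{sec:scales}
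Set $\bar D_v=\E D_v(U)$ and $e_v=\E W(U^v)=\sum_{\tau\succeq v}\bar
D_\tau$. Let $\ell=33K$. Since $k\leq2^K$ and $K\leq2^{K-1}$, we have
\begin{equation}\label{eq:ell}
4k^3\kappa^2=2^{28}k^5K^6\leq2^{22+11K}\leq2^\ell .
\end{equation}
Let $\cn_v$ be the set of nodes $\tau\succeq v$ with
$|Q_\tau|>2^{-\ell}|Q_v|$. The next Lemma charges the width of $v$
essentially to these nearby nodes.

\begin{lem}\label{lem:key}
For every splitting node $v$, we have:
\[
|Q_v|\,w_v\leq\frac1{48K^2}\Bigl(\sum_{\tau\in\cn_v}\bar D_\tau+\frac{e_v}k\Bigr).
\]
\end{lem}

\begin{proof}
Let $Q_v=(a,b]$, $r=b-a$ and $N=4k^2\kappa/r$, which is an integer. Let
$U(1),\ldots,U(N)$ be independent copies of $U$. Let
$S(1)\leq\cdots\leq S(N)$ be the vectors obtained by sorting this sample
in each coordinate. Let $Z$ have the empirical distribution of the
$U(l)^v$. Then $Z^*$ has the empirical distribution of the $S(l)^v$, and
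the quantity $\eta$ of Lemma \ref{lem:box} is the random variable
\[
\eta=\frac1N\sum_{l=1}^N\bigl(W(U(l)^v)-W(S(l)^v)\bigr)\geq0 .
\]

We first bound $w_v$ in terms of $\E\eta$. For $i,j\in B_v$, the
variable $\ind_{\{U_i>a\}}-\ind_{\{U_j>b\}}$ has mean $r$. For $i\in B'$
and $j\in B''$, the pair $ij$ is not tight at $Q_v$, so the variable
$\ind_{\{U_i>b,\,U_j\leq a\}}$ has mean at least
$g_{ij}(b)-r\geq(\Lambda-1)r$. There are at most $2k^2$ such variables.
They are bounded by $1$ and vanish outside $\Omega_v$, so their
variances are at most $\kappa r$. By Chebyshev's inequality, with
probability at least $1-2k^2\kappa/(Nr)=1/2$, all their empirical means
are within $r$ of their means.

The probability that $Z^*\notin\{p_v,q_v\}$ equals
\[
\max_{i\in B_v}\P(Z_i>a)-\min_{j\in B_v}\P(Z_j=b),
\]
where the probabilities refer to the empirical distribution. On the
above event, $Z$ therefore satisfies the hypotheses of Lemma
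\ref{lem:box} with $\varepsilon=2r$ and $\gamma=(\Lambda-2)r$. Notice
that $\gamma\leq1/2$, because the gaps are at most $1/2$. Take
$M=\lceil2\log k/\gamma\rceil\leq3\log k/\gamma$. Then
$M\varepsilon\leq6\log k/(\Lambda-2)\leq1/8$. So $w_v\leq5M\eta$ with
probability at least $1/2$, and
\begin{equation}\label{eq:w}
r\,w_v\leq10Mr\,\E\eta\leq\frac{30\log k}{\Lambda-2}\,\E\eta\leq\frac{\E\eta}{48K^2}\cdot
\end{equation}

We now show that sorting hardly changes the contribution of the fine
scales. Let $\cf_v$ be the set, possibly empty, of the nodes which are
not in $\cn_v$ but whose parent is. They satisfy $|Q_\tau|=2^{-\ell}r$,
and \eqref{eq:sum} gives
\begin{equation}\label{eq:front}
W(x^v)=\sum_{\tau\in\cn_v}D_\tau(x)+\sum_{\tau\in\cf_v}W(x^\tau).
\end{equation}
Fix $\tau\in\cf_v$. Let $A_l$ be the event that $\Omega_\tau$ fails for
all the copies $U(l')$ with $l'\neq l$. It is independent of $U(l)$. By
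Lemma \ref{lem:Omega} and \eqref{eq:ell},
\[
\P(A_l)\geq1-N\kappa2^{-\ell}r\geq1-1/k .
\]
On $A_l$, all the $U(l')^\tau$ with $l'\neq l$ belong to
$\{p_\tau,q_\tau\}$. The vectors $U(1)^\tau,\ldots,U(N)^\tau$ then form
a chain, and the vectors $S(1)^\tau,\ldots,S(N)^\tau$ are a permutation
of them. It follows that
\[
\sum_{l=1}^NW(S(l)^\tau)\geq\sum_{l=1}^NW(U(l)^\tau)\ind_{A_l},
\]
since $W\geq0$ and at most one term on the right is non-zero. The
expectation of the right-hand side is at least $N(1-1/k)e_\tau$. Using
\eqref{eq:front} for the $S(l)$ and then for $U$, we get
\[
\E\eta\leq e_v-\Bigl(1-\frac1k\Bigr)\sum_{\tau\in\cf_v}e_\tau
\leq\sum_{\tau\in\cn_v}\bar D_\tau+\frac{e_v}k\cdot
\]
Together with \eqref{eq:w}, this proves the Lemma.
\end{proof}

A node $\tau$ belongs to $\cn_v$ for at most $\ell K=33K^2$ splitting
nodes $v$, and it satisfies $\tau\succeq v$ for at most $k-1$ splitting
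nodes $v$. By Lemmas \ref{lem:Y} and \ref{lem:key},
\[
\E W(\up{Y})\leq\frac{33K^2+1}{48K^2}\sum_\tau\bar D_\tau\leq\E W(\up{U}).
\]
This is \eqref{eq:goal}, and Theorem \ref{theo:comp} is proved. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}\label{sec:sharp}
We use the connectivity function of a Reed--Muller code. Identify the
$k$ indices with the points of $\mathbb F_2^{2m+1}$. For a set $A$ of
indices, let $\rk(A)$ be the dimension of the space of restrictions to
$A$ of the polynomials of degree at most $m$. The whole set has rank
$k/2$. So
\[
\sigma(A)=\rk(A)+\rk(A^c)-k/2
\]
is a non-negative submodular set function, which vanishes on the empty
set and on the whole set. An affine hyperplane has rank
$\frac12(4^m+\binom{2m}m)$, so it satisfies
$\sigma(A)=\binom{2m}m\leq k/(2\sqrt m)$. The Hamming ball $A_0$ of
radius $m$ around $0$ has rank $k/2$, since the evaluation matrix of the
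square-free monomials on it is triangular. Its complement is a translate
of $A_0$, and thus $\sigma(A_0)=k/2$. The function
\[
V(x)=\int_0^1\sigma(\{i;\ x_i>t\})\,dt
\]
is continuous and submodular on $[0,1]^k$.

Let $\xi$ be a uniformly chosen affine function from
$\mathbb F_2^{2m+1}$ to $\{0,1\}$, let $\zeta$ be independent and
uniform on $[0,1]$, and set $U_i=(\xi(i)+\zeta)/2$. The $\xi(i)$ are
fair and pairwise independent. So $U$ has uniform marginals, and all its
gaps equal $\min(u,1-u)/2$. We have
\[
\E V(U)=\tfrac12\,\E\sigma(\{\xi=1\})\leq\frac{k}{4\sqrt m}\cdot
\]

Let $Y$ be the fragmentation vector of these gaps at rate $\Lambda$. All
its coordinates fall in the same maximal dyadic interval $Q$ at which no
pair is tight. This interval is chosen with probability $|Q|$, and the
coordinates are then independent and uniform in $Q$. The gaps are at
least $1/8$ on $(1/4,3/4]$, so each such $Q$ which meets $(1/4,3/4]$ has
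length at least $1/(16\Lambda)$. Let $A(p)$ contain each index
independently with probability $p$. Lemma 2.3 of \cite{fmv}, applied to
$A_0$ and its complement, gives $\E\sigma(A(p))\geq p(1-p)\sigma(A_0)$.
Therefore
\[
\E V(Y)=\sum_Q|Q|^2\int_0^1\E\sigma(A(p))\,dp\geq
\frac1{32\Lambda}\cdot\frac k{12}\cdot
\]
The inequality $\E V(Y)\leq\E V(U)$ now implies $\Lambda\geq\sqrt m/96$.
\qed

\section{Overview of the notations}\label{sec:over}

\begin{itemize}
\item[-] $G_n$, $\up{x}$: dyadic grid of generation $n$, and rounding up
to this grid.
\item[-] $Z^*$: comonotone vector with the marginals of $Z$.
\item[-] $\ci$, $\ci_n$: relative entropy of a copula with respect to
independence, and its version at resolution $2^{-n}$.
\item[-] $g_{ij}$, $T_u$: gaps, and their minimum spanning tree at the
level $u$.
\item[-] $\cj$, $\cj_n$: spanning tree functional, and its truncation.
\item[-] $\ct_k^0$, $\ct_k$: totally positive copulas with factors of at
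most $k$ variables, see Definition \ref{defi:T}.
\item[-] $\Pi_Q$: partition generated by the pairs which are tight at
$Q$, see Definition \ref{defi:follow}.
\item[-] $K=\lceil\log_2k\rceil$ and $\Lambda_k=2^{10}K^3-1$.
\item[-] $x^v$, $D_v$, $w_v$: projection on the box of a node, cost of
the node, and width of a splitting node, see Section \ref{sec:tree}.
\end{itemize}

\end{document}
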